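\documentclass[11pt,twoside]{article}
\usepackage{parskip}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,bm,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}
\newtheorem{result}{Result}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\bx}{\bm{x}}
\newcommand{\bt}{\mathbf{t}_{\bm x}}
\newcommand{\bA}{\bm{A}}
\newcommand{\bbeta}{\bm{\beta}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\hV}{\widehat V}
\newcommand{\hW}{\widehat W}
\newcommand{\greg}{\widehat\mu_{greg}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Cov}{Cov}
\allowdisplaybreaks

\begin{document}

\begin{center}
{\bf\LARGE Model-Free Variance Estimation for the\\[8pt] High-Dimensional Generalized Regression Estimator}
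\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Survey estimates are published with an estimate of their variance under the sampling design. For the generalized regression (GREG) estimator, the usual formulas fail when the number of covariates is proportional to the sample size. Bouhadra and Dagdoug showed that a leave-one-out formula is asymptotically unbiased under Bernoulli sampling, Gaussian covariates and a homoskedastic linear model. In this article, the covariates and the survey variable are fixed, no model relates them, and the design is Poisson with unequal probabilities. We construct a variance estimator that is exactly unbiased for every population, and consistent under a leverage bound and moment conditions. When the off-diagonal entries of the hat matrix are small, a closed-form correction of the jackknife is also consistent. Finally, we compute the limits of the classical estimators. Under Bernoulli sampling with Gaussian covariates, the leave-one-out estimator is consistent without any model. For other populations with asymptotically equal leverages, it can underestimate the variance, by a factor whose worst value we determine.
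\end{abstract}

\section{Introduction}

The generalized regression estimator is a standard way of bringing auxiliary information into the estimation of a population mean \citep{sarndal1992}. Its variance is usually estimated by linearization, with or without $g$-weights \citep{sarndal1989}, or by the jackknife \citep{berger2005}. When the number $p$ of covariates is fixed, these methods are valid under the sampling design alone, whether or not the working linear model is true.

Much less is known when $p$ is proportional to the sample size $n$. Under a linear model, \citet{eustache2025} showed that linearization underestimates the variance and that the jackknife overestimates it. \citet{bouhadra2026} studied the leave-one-out (LOO) estimator, which goes back to \citet{opsomer2005}. Their Corollary 1 states that the ratio of its model expectation to the model variance of the GREG estimator tends to one, and gives the limits of the corresponding ratios for the two linearization estimators. It assumes Bernoulli sampling, independent Gaussian covariates and a homoskedastic linear model. They name the design variance as their real target, and leave open other covariate distributions and unequal inclusion probabilities.

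Neighboring work does not settle this problem. The design-based theory of \citet{an2026} rests on first-order equivalence with an oracle estimator, which the GREG estimator loses when $p/n$ does not vanish. For randomized experiments, \citet{lei2021} require $p=o(n)$. \citet{lu2023} allow $p\asymp n$, but for a different estimator, in which the sample Gram matrix is replaced by the population one. In regression, the jackknife correction of \citet{elkaroui2018} and the Hadamard-product estimators of \citet{hartley1969} and \citet{cattaneo2018} assume an exactly or approximately linear mean.

\paragraph{Contributions.} We work with a fixed population and Poisson sampling. First, we give an estimator of the design variance that is exactly unbiased, and consistent when the leverages stay away from one and certain moments of order $q>4$ are bounded (Result~\ref{res:split}). Second, we give a closed-form estimator that uses only the sample and the covariate totals. It is consistent if, in addition, the off-diagonal entries of the hat matrix tend to zero, at any rate (Result~\ref{res:cj}). Third, we derive these assumptions from deterministic conditions on the population and compute the limits of the classical estimators (Result~\ref{res:lim} and Corollary~\ref{cor}). The limits of \citet{bouhadra2026} appear as a special case, and we characterize when the LOO estimator is consistent.

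\paragraph{Outline.} Section~\ref{sec:setup} defines the framework and the estimators. Section~\ref{sec:main} states the results, and Section~\ref{sec:final} discusses their limitations. The proofs are in the Appendix.

\section{Basic setup}\label{sec:setup}

\subsection{Model-assisted estimation}

Each unit $i$ of $U=\{1,\dots,N\}$ carries a value $y_i$ and a vector $\bx_i$ made of an intercept and $p$ covariates. Let $\mu:=N^{-1}\sum_U y_i$ and $\bt:=\sum_U\bx_i$. The sample $S$ is drawn by Poisson sampling, so its indicators $I_i$ are independent with means $\pi_i\in(0,1)$. We write
\[
n:=\sum_{i\in U}\pi_i,\qquad \bar\pi:=n/N,\qquad \chi_i:=(\bar\pi/\pi_i)^{1/2},\qquad \bA_\Pi:=\sum_{i\in S}\bx_i\bx_i^\top/\pi_i .
\]
When $\bA_\Pi$ is invertible, let $\widehat\bbeta:=\bA_\Pi^{-1}\sum_S\bx_iy_i/\pi_i$ and
\[
\widehat\epsilon_i:=y_i-\bx_i^\top\widehat\bbeta,\qquad g_i:=\bt^\top\bA_\Pi^{-1}\bx_i,\qquad h_{ij}:=\frac{\bx_i^\top\bA_\Pi^{-1}\bx_j}{\sqrt{\pi_i\pi_j}} .
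\]
The hat matrix $H=(h_{ij})_{i,j\in S}$ is an orthogonal projection. Because of the intercept, the GREG estimator of $\mu$ is
\[
\greg=\frac1N\bt^\top\widehat\bbeta=\frac1N\sum_{i\in S}\frac{g_iy_i}{\pi_i}.
\]

\subsubsection*{High-dimensional asymptotics}

We consider a sequence of populations and designs with $n\to\infty$, in which $p$ may be of the same order as $n$. An event has \emph{overwhelming probability} if its probability is $1-O(n^{-K})$ for every fixed $K$.

\subsubsection*{A design-based framework}

Only the sample is random. Some samples have at most $p$ units, so $\greg$ is undefined with positive probability, and a convention is needed. Fix a small $c>0$. Let $\cR$ be the set of samples for which $\bA_\Pi$ is invertible and
\begin{equation}\label{eq:R}
\max_{i\in S}h_{ii}\le1-c,\qquad |S|\le2n,\qquad\max_{i\in S}|g_i|\le N/c .
\end{equation}
Under our assumptions, $\cR$ has overwhelming probability. The target is the design variance
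\[
V_N:=\V_p(\greg\mid\cR).
\]

\subsection{The variance estimators}

Under Poisson sampling, the estimators $\hV_{tay}$, $\hV_g$, $\hV_{loo}$ and $\hV_{jk}$ have the form $N^{-2}\sum_S(1-\pi_i)\pi_i^{-2}\xi_i^2$, where $\xi_i$ is, respectively,
\[
\widehat\epsilon_i,\qquad g_i\widehat\epsilon_i,\qquad\frac{\widehat\epsilon_i}{1-h_{ii}},\qquad\frac{g_i\widehat\epsilon_i}{1-h_{ii}} .
\]
In the jackknife we omit the factor $1-(N\pi_i)^{-1}$ of \citet{berger2005}. We introduce two further estimators.

\begin{enumerate}
\item \emph{The split-sample estimator.} Suppose that $\bx_i$ and $\pi_i$ are known throughout $U$, as in \citet{bouhadra2026}. Then the numbers
\[
Q_{ij}:=\Cov_p\bigl(I_ig_i/\pi_i,\ I_jg_j/\pi_j\mid\cR\bigr)
\]
are determined before the survey is run. Fix $\theta\in(0,1)$. Put each sampled unit, independently with probability $1-\theta$, in a pilot sample $S^\circ$. Let $\bbeta^\circ$ be any vector computed from the pilot data, and let $e_i:=y_i-\bx_i^\top\bbeta^\circ$. Set $\pi_i^*:=1$ for $i\in S^\circ$ and $\pi_i^*:=\theta\pi_i/(1-\pi_i+\theta\pi_i)$ otherwise. With $\pi^*_{ii}:=\pi_i^*$ and $\pi^*_{ij}:=\pi_i^*\pi_j^*$ for $i\ne j$, define
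\[
\hV_{sp}:=\frac1{N^2}\sum_{i\in S}\sum_{j\in S}\frac{Q_{ij}}{\pi^*_{ij}}\,e_ie_j .
\]

\item \emph{The corrected jackknife.} For $i\neq j$ in $S$, let
\[
a_i:=\frac{\chi_ig_i}{\sqrt{1-h_{ii}}},\qquad b_i:=\frac{\chi_i\widehat\epsilon_i}{\sqrt{1-h_{ii}}},\qquad r_{ij}:=\frac{h_{ij}}{\sqrt{(1-h_{ii})(1-h_{jj})}},\qquad r_{ii}:=0 .
\]
Let $R$ be the symmetric matrix with entries $\sqrt{(1-\pi_i)(1-\pi_j)}\,r_{ij}^2$. Let $\varphi(R)$ be obtained by applying $\varphi(x):=x/\max(1+x,1/2)$ to its eigenvalues. Define
\begin{equation}\label{eq:cj}
\hV_{cj}:=\hV_{jk}-\frac1{n^2}\sum_{i\in S}\sum_{j\in S}\sqrt{(1-\pi_i)(1-\pi_j)}\;\varphi(R)_{ij}\,\bigl(a_i^2b_j^2+a_ib_ia_jb_j\bigr).
\end{equation}
\end{enumerate}

Conditioning on one part of the sample and expanding the rest is an idea of \citet{raj1956}. Here the split enters only the variance estimator, and the point estimator is the usual one. The correction in \eqref{eq:cj} estimates the upward bias of the jackknife identified by \citet{efron1981}. Its first term involves an inverse Hadamard square, as in \citet{hartley1969} and \citet{cattaneo2018}. Its second term accounts for misspecification of the linear model.

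\section{Main results}\label{sec:main}

\subsection{Regularity conditions and behavior of the sample hat matrix}

We use the following conditions, in which $C_0$ and $q>4$ are arbitrary constants.

\begin{enumerate}[label=(A\arabic*)]
\item The designs are Poisson, $n\to\infty$, and $\pi_i(1-\pi_i)\ge n^{-C_0}$ for all $i$.
\item With overwhelming probability, $\bA_\Pi$ is invertible and $\max_{i\in S}h_{ii}\le1-c$.
\item $\E_p[\ind_\cR\sum_{i\in S}(|a_i|^q+|b_i|^q)]=O(n)$, and $\max_U|y_i-\bx_i^\top\bbeta|\le n^{C_0}$ for some $\bbeta$.
\item For some $\delta=\delta_N\to0$, $\max_{i\ne j\in S}|h_{ij}|\le\delta$ with overwhelming probability.
\end{enumerate}

Assumption (A2) allows the leverages to differ from one another. Assumption (A3) is a moment condition on the $g$-weights and residuals; it does not restrict the size of the linear part of $y$. Assumption (A4) is not needed for Result~\ref{res:split}.

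We next give sufficient conditions that involve only the population. Given numbers $\eta_i\in[0,1-2c]$, let
\[
w_i:=\frac{1-\eta_i}{1-\pi_i\eta_i},\qquad \bA_w:=\sum_{i\in U}w_i\bx_i\bx_i^\top,\qquad P_{ij}:=\sqrt{w_iw_j}\,\bx_i^\top\bA_w^{-1}\bx_j .
\]
Let $E_i$ be the residuals of the population least squares fit of $y$ with weights $w_i$, and put
\[
u_i:=\frac{\chi_iw_i\,\bt^\top\bA_w^{-1}\bx_i}{\sqrt{1-\eta_i}},\qquad v_i:=\frac{\chi_iw_iE_i}{\sqrt{1-\eta_i}} .
\]

\begin{enumerate}[label=(C\arabic*)]
\item For some $\epsilon\in(0,1/4)$ and some choice of the $\eta_i$, we have $\sum_U\pi_i|u_i|^q=O(n)$ and
\[
|P_{ij}-\pi_i\eta_i\ind_{i=j}|\le\sqrt{\pi_i\pi_j}\;n^{-1/4-\epsilon},\qquad i,j\in U.
\]
\item For the same $\eta_i$, we have $\sum_U\pi_i|v_i|^q=O(n)$.
\end{enumerate}

The diagonal part of (C1) is an approximate fixed-point equation for $\eta$. Similar equations describe the bias of subsampled inverses when $n\gtrsim p\log p$; see \citet{niu2026}.

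\begin{lemma}\label{lem:flow}
Assume (A1), (C1) and (C2). Then (A2)--(A4) hold, possibly with a larger $C_0$ and a smaller $q>4$. Moreover, $\max_{i\in S}|h_{ii}-\eta_i|\le n^{-1/4}$ with overwhelming probability.
\end{lemma}
\begin{proof}See Appendix~\ref{pf:flow}.\end{proof}

The next lemma shows that these conditions are met by non-Gaussian covariates, with unequal leverages and unequal probabilities.

\begin{lemma}\label{lem:random}
Assume (A1), $p\ge1$ and $\limsup p/n<1$. Let $\bx_i=(1,s_i\bm\xi_i^\top)^\top$, where all entries of the $\bm\xi_i$ are independent copies of a fixed centered sub-Gaussian variable of variance one. Suppose that the constants $s_i$ and $\chi_i$ are bounded above and away from zero. Let $y_i=\bx_i^\top\bbeta+\phi_i$, with $\phi$ deterministic and $\sum_U|\phi_i|^q=O(N)$. Then, for $c$ small enough, (C1) and (C2) hold with probability tending to one, with $O_\P(n)$ in place of $O(n)$. If $s_i$ and $\pi_i$ are constant in $i$, one can take $\eta_i=p/n$.
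\end{lemma}
\begin{proof}See Appendix~\ref{pf:random}.\end{proof}

\subsection{Unbiased and consistent variance estimation}

\begin{result}\label{res:split}
\begin{enumerate}[label=(\alph*)]
\item For every population with $\P(\cR)>0$ and every rule $\bbeta^\circ$, the expectation of $\hV_{sp}$ over the sample and the split equals $V_N$.
\item Assume (A1)--(A3) and
\begin{equation}\label{eq:pilot}
\sum_{i\in U\setminus S^\circ}\pi_i|\chi_ie_i|^q=O_\P(n).
\end{equation}
Then $nV_N=O(1)$ and $n(\hV_{sp}-V_N)\to0$ in probability.
\item Under (A1), condition \eqref{eq:pilot} holds if $\bbeta^\circ$ is the weighted least squares fit on $S^\circ$ and the Poisson design with probabilities $(1-\theta)\pi_i$ satisfies (A2) and (A3).
\end{enumerate}
\end{result}
\begin{proof}See Appendix~\ref{pf:split}.\end{proof}

Result~\ref{res:split} places no restriction on the off-diagonal entries of $H$. Its drawback is that the matrix $Q$ requires the whole sampling frame and has no closed form. Under (A4), both $Q$ and the split can be avoided.

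\begin{result}\label{res:cj}
Assume (A1)--(A4). Then $n\,\E_p\bigl[\,|\hV_{cj}-V_N|\ \big|\ \cR\bigr]\to0$.
\end{result}
\begin{proof}See Appendix~\ref{pf:cj}.\end{proof}

If $\liminf nV_N>0$, these results say that $\hV_{sp}/V_N$ and $\hV_{cj}/V_N$ tend to one in probability.

\subsection{Limits of the classical variance estimators}

For vectors indexed by $U$, products are taken coordinatewise and
\[
\ip\phi\psi:=\frac1n\sum_{i\in U}\pi_i(1-\pi_i)\phi_i\psi_i .
\]
Under (C1), define
\[
\mathsf W_{ij}:=\frac{(1-\pi_j)P_{ij}^2\,\ind_{i\ne j}}{\pi_i(1-\pi_i\eta_i)(1-\pi_j\eta_j)},\qquad L:=(I-\mathsf W)^{-1}.
\]
The $i$-th row sum of $\mathsf W$ is at most $P_{ii}(1-P_{ii})/\{\pi_i(1-\pi_i\eta_i)\}=\eta_i+o(1)$. Hence $L$ exists and has bounded row sums.

\begin{result}\label{res:lim}
Assume (A1), (C1) and (C2). Then
\begin{align*}
nV_N&=\ip{u^2}{Lv^2}+\ip{uv}{(L^2+L-2I)uv}+o(1),\\
n\hV_{jk}&=\ip{u^2}{L^2v^2}+2\ip{uv}{(L^2-I)uv}+o_\P(1).
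\end{align*}
If $\max_i\chi_i=O(1)$, then also $n\hV_{loo}=\ip{\chi^2/(1-\eta)}{Lv^2}+o_\P(1)$.
\end{result}
\begin{proof}See Appendix~\ref{pf:lim}.\end{proof}

We now specialize to Bernoulli sampling, with $\pi_i=\pi\to\pi_\star<1$ and $p/n\to\kappa_\star<1$. Call the covariates \emph{balanced} if their unweighted population hat matrix satisfies
\[
\max_{i,j\in U}\bigl|P_{ij}-(p/N)\ind_{i=j}\bigr|\le\pi n^{-1/4-\epsilon}.
\]
This is (C1) with $\eta_i=p/n$, since $u$ is then constant. By Lemma~\ref{lem:random}, independent Gaussian or uniform covariates are balanced with probability tending to one. Put
\[
\lambda:=\frac{1-\pi_\star\kappa_\star}{1-\kappa_\star},\qquad\gamma_k:=\frac{E^\top L^kE}{E^\top E},\qquad D_N:=\lambda+\gamma_1+\gamma_2-2 .
\]

\begin{corollary}\label{cor}
In this Bernoulli setting, assume (A1), balanced covariates, $\sum_U|E_i|^q=O(N)$ and $\liminf N^{-1}\sum_UE_i^2>0$. Then $\liminf D_N\ge1/4$ and, up to $o_\P(1)$ terms,
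\[
\frac{\hV_{loo}}{V_N}=\frac\lambda{D_N},\qquad\frac{\hV_{jk}}{V_N}=\frac{\lambda^2+2\gamma_2-2}{D_N},\qquad\frac{\hV_{tay}}{\hV_{loo}}=\frac{\hV_g}{\hV_{jk}}=(1-\kappa_\star)^2,\qquad\frac{\hV_{cj}}{V_N}=1 .
\]
Thus $\hV_{loo}$ is consistent if and only if $\gamma_1+\gamma_2\to2$. Moreover, the following statements hold.
\begin{enumerate}[label=(\roman*)]
\item Let $y$ follow a linear model with independent centered errors, whose variances are bounded away from zero and whose $q$-th absolute moments are bounded. Then the conditions on $E$ hold in probability and $\gamma_1,\gamma_2\to1$ in probability.
\item If the covariates are independent standard Gaussian, then $\gamma_1,\gamma_2\to1$ in probability, uniformly over all survey variables satisfying the conditions on $E$ with given constants. The survey variable may depend arbitrarily on the covariates.
\item We always have $\hV_{loo}/V_N\ge\lambda/(\lambda^2+2\lambda-2)+o_\P(1)$. For every $(\pi_\star,\kappa_\star)$, equality holds for some balanced populations with $y_i\in\{-1,1\}$.
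\end{enumerate}
\end{corollary}
\begin{proof}See Appendix~\ref{pf:cor}.\end{proof}

\begin{remark}
Our results hold along every sequence satisfying their conditions, so they are uniform over populations that satisfy them with given constants. They therefore apply to random populations for which the conditions hold in probability. In (i), with common error variance $\sigma^2$, the quantities $nV_N$, $n\hV_{tay}$ and $n\hV_g$ converge to $\sigma^2(1-\pi_\star)$ times $(1-\kappa_\star)^{-1}$, $1-\kappa_\star$ and $1-\pi_\star\kappa_\star$, respectively. Adding the model term $\sigma^2/N$ to numerators and denominators gives the three limits in Corollary 1 of \citet{bouhadra2026}. They now hold for the estimators themselves, and for all balanced covariates.
\end{remark}

Parts (i) and (ii) show that the LOO estimator needs only one of the two modeling assumptions made in that article. Part (iii) shows that both cannot be dropped. For $\kappa_\star=1/2$ and a negligible sampling fraction, it may report one third of the variance, although all leverages tend to $1/2$.

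\section{Final remarks}\label{sec:final}

The design variance of the GREG estimator can be estimated consistently with proportionally many covariates, without a model for the covariates or for the survey variable. In two respects we ask for more than \citet{bouhadra2026}. We use moments of order $q>4$, whereas second moments suffice for their statement about model expectations. We also require $\pi_i$ and $1-\pi_i$ to be at least a negative power of $n$.

Several questions remain. We do not treat fixed-size designs, and we report no simulations. In practice $Q$ would be approximated by Monte Carlo, whose error we have not analyzed, and we do not claim that either new estimator is nonnegative in finite samples. Finally, $V_N$ is a variance and not a mean squared error. Without a model, inference on $\mu$ also requires control of the design bias of $\greg$.

\appendix

\section{Additional notation}\label{app:not}

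The letter $C$ denotes a constant independent of $N$. The Euclidean, operator and Frobenius norms are $\|\cdot\|_2$, $\|\cdot\|_{op}$ and $\|\cdot\|_F$. Symbols introduced within a proof are local to it unless cited elsewhere.

\paragraph{Exceptional samples.} Under (A1), $N$ is polynomial in $n$, and changing one indicator changes the probability of a sample by a factor of at most $n^{C_0}$. So a property that holds for $S$ with overwhelming probability also holds, with overwhelming probability, for all samples differing from $S$ in at most two units.

Apply this to (A2) and the samples $S\cup\{j\}$. The Sherman--Morrison formula gives $\bx_j^\top\bA_\Pi^{-1}\bx_j\le1/c$ for all $j\in U$, and hence $|g_i|\le N/c$. With Chernoff's bound for $|S|$, this shows that $\cR$ has overwhelming probability.

Let $f:=n(\greg-\mu)$. We set $f,g_i,a_i,b_i,r_{ij}$ to zero outside $\cR$, and also when one of their indices is not in $S$. When (A4) is assumed, we set them to zero as well if its bound fails, and we take $\delta\ge 1/n$. All these variables are bounded by a power of $n$. Exceptional samples thus contribute $O(n^{-K})$ to the expectations below, including those conditional on the selection of one or two units, and we omit these terms. In particular, $\V(f)=n^2V_N+o(1)$.

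\paragraph{Deleting a unit.} Write $F^{(k)}(S):=F(S\setminus\{k\})$ and $\Delta_kF(S):=F(S\cup\{k\})-F(S\setminus\{k\})$. For distinct $i,j,k\in S$, the Sherman--Morrison formula gives, outside exceptional samples,
\begin{equation}\label{eq:del}
\Delta_kf=a_kb_k,\qquad a_i^{(k)}=\frac{a_i+r_{ik}a_k}{\sqrt{1-r_{ik}^2}},\qquad r_{ij}^{(k)}=\frac{r_{ij}+r_{ik}r_{kj}}{\sqrt{(1-r_{ik}^2)(1-r_{jk}^2)}},
\end{equation}
and $b$ obeys the same formula as $a$. Since $H$ is a projection,
\begin{equation}\label{eq:ward}
\|r\|_{op}\le C,\qquad\sum_jr_{ij}^2\le C,\qquad\text{and under (A4),}\quad|r_{ij}|\le C\delta .
\end{equation}
We use the Efron--Stein inequality in the form $\V(F)\le\E\sum_{k\in S}(F-F^{(k)})^2$.

\paragraph{Coupled samples.} For $\rho\in[0,1]$, let $S'$ be a second sample. Independently for each $k$, its indicator equals $I_k$ with probability $\rho$ and is redrawn otherwise. Primes denote quantities computed on $S'$. The Efron--Stein inequality applies to functions of $(S,S')$, with $k\in S\cup S'$ deleted from both samples. Put
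\[
T:=S\cap S',\qquad\omega_k:=\pi_k(1-\pi_k)/\P(k\in T)\le1/\rho .
\]
In the orthonormal basis of products of standardized indicators, $\E[FG']=\sum_{B\subset U}\rho^{|B|}\widehat F(B)\widehat G(B)$ \citep[Chapter 8]{odonnell2014}. Therefore
\begin{equation}\label{eq:interp}
\frac{d}{d\rho}\E[FG']=\sum_{k\in U}\pi_k(1-\pi_k)\E[\Delta_kF\,\Delta_kG']=\E\sum_{k\in T}\omega_k\,\Delta_kF\,\Delta_kG' .
\end{equation}
When $F=G$, this function and all its derivatives are nonnegative and nondecreasing in $\rho$. The same facts hold given $i\in T$ or $i,j\in T$, with these units left out of the sums. Dots denote derivatives.

A \emph{field} is a random family $Y=(Y_i)_{i\in T}$. Define
\[
\ip XY_T:=\frac1n\sum_{i\in T}\omega_iX_iY_i,\qquad\|Y\|^2:=\E\ip YY_T,\qquad\overline Y_i:=\E[Y_i\mid i\in T].
\]
On deterministic vectors, $\|\cdot\|$ is the norm of $L^2(\nu)$, where $\nu_i:=\pi_i(1-\pi_i)/n$ has total mass at most one. The map $Y\mapsto\overline Y$ is the orthogonal projection on deterministic vectors. Remainders in identities between vectors or fields are measured in $\|\cdot\|$. A sequence of deterministic vectors is \emph{admissible} if it is bounded in $L^{q/2}(\nu)$. Finally, let
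\[
(\hW Y)_i:=\sum_{j\in T}\omega_jr_{ij}r'_{ij}Y_j,\qquad(W_\rho)_{ij}:=\pi_j(1-\pi_j)\,\E[r_{ij}r'_{ij}\mid i,j\in T].
\]
Both operators are self-adjoint, and $W_\rho\psi=\overline{\hW\psi}$ for deterministic $\psi$. By \eqref{eq:ward}, the absolute row sums of $\hW$ are at most $C/\rho$. Since $0\le W_\rho\le W_1$ entrywise, the row sums of $W_\rho$ are bounded uniformly in $\rho$.

\paragraph{Approximate equality.} Consider sequences of deterministic operators which, together with their adjoints in $L^2(\nu)$, have bounded absolute row sums. They are bounded on every $L^l(\nu)$. For two such sequences, write $M\approx M'$ if
\[
\sup\bigl\{|\ip\phi{(M-M')\psi}|:\ \|\phi\|_\infty,\|\psi\|_\infty\le1\bigr\}\to0 .
\]
This relation is preserved by sums, products and adjoints. It is equivalent to $(M-M')\psi=o(1)$ for all bounded sequences $\psi$, as is seen by taking $\phi$ proportional to $(M-M')\psi$. By truncation, the same then holds for admissible $\psi$.

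\section{Proofs of the main results}

\subsection{Proof of Result \ref{res:split}}\label{pf:split}

\subsubsection*{Proof of (a)}
On $\cR$ we have $\sum_Sg_i\bx_i/\pi_i=\bt$, so $\sum_jQ_{ij}\bx_j=0$ for every $i$. Hence, whatever the value of $\bbeta^\circ$,
\[
N^2V_N=\sum_{i,j\in U}Q_{ij}y_iy_j=\sum_{i,j\in U}Q_{ij}e_ie_j .
\]
Given $S^\circ$, the $e_i$ are fixed and the $I_i$ are independent with means $\pi_i^*$. Thus $\E[\hV_{sp}\mid S^\circ]=V_N$.

\subsubsection*{Proof of (b)}
By the Efron--Stein inequality, \eqref{eq:del} and (A3), $\V(f)\le\E\sum_Sa_k^2b_k^2=O(n)$. So $nV_N=O(1)$. Let $\Sigma_{ij}:=\Cov(I_i\chi_ig_i,I_j\chi_jg_j\mid\cR)$ and $z_i:=\chi_ie_i$. Then
\[
n^2V_N=z^\top\Sigma z,\qquad n^2\hV_{sp}=\sum_{i,j\in S}\Sigma_{ij}z_iz_j/\pi^*_{ij}.
\]

\textbf{Step 1: a bound on $\Sigma$.} For $\xi\in\mathbb R^U$, the sum $\sum_S\chi_ig_i\xi_i$ is $n$ times the GREG estimator for the survey variable $\xi_i/\chi_i$. By \eqref{eq:del}, deleting $k$ changes it by $a_k\{(I-H)\xi\}_k/\sqrt{1-h_{kk}}$. Let $A:=1+\max_ka_k^2$ and $\Lambda_i:=\E[A\mid i\in S]$. The Efron--Stein inequality gives
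\begin{equation}\label{eq:Sigma}
\xi^\top\Sigma\xi\le C\,\E\Bigl[A\sum_{i\in S}\xi_i^2\Bigr]=C\sum_{i\in U}\pi_i\Lambda_i\xi_i^2 .
\end{equation}
Here the contribution $O(n^{-K})\|\xi\|_2^2$ of exceptional samples is absorbed because $\pi_i\Lambda_i\ge n^{-C_0}$. By (A3), $\E A^2\le Cn^{4/q}$. Bessel's inequality for the standardized indicators gives $\sum_i\pi_i(\Lambda_i-\E A)^2\le Cn^{4/q}$.

\textbf{Step 2: truncation.} Let $t$ be a power of $n$ with exponent strictly between $2/q$ and $1/2$. Split $U\setminus S^\circ$ into the set $G$ where $\max(\Lambda_i,z_i^2)\le t$ and its complement $B$. By Step 1 and \eqref{eq:pilot},
\[
\sum_{i\in B}\pi_i=O(n^{4/q}t^{-2})+O_\P(nt^{-q/2})=o_\P(1).
\]
Since $\pi_i^*\le\pi_i$ on $B$, the sample misses $B$ with probability tending to one. By \eqref{eq:Sigma} and the Cauchy--Schwarz inequality,
\[
(z\ind_B)^\top\Sigma(z\ind_B)\le Cn^{2/q}\Bigl\{\Bigl(1+\sum_B\pi_i\Bigr)\sum_B\pi_iz_i^4\Bigr\}^{1/2}=o_\P(n).
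\]
As $\Sigma$ is positive semidefinite and $z^\top\Sigma z=O(n)$, setting $z$ to zero on $B$ changes $z^\top\Sigma z$ by $o_\P(n)$. We make this replacement from now on.

\textbf{Step 3: the conditional variance.} With $\zeta_i:=I_i/\pi_i^*-1$, the estimation error is
\[
\sum_{i\in G}\zeta_i\{2z_i(\Sigma z)_i-\Sigma_{ii}z_i^2\}+\sum_{i\ne j\in G}\zeta_i\zeta_j\Sigma_{ij}z_iz_j .
\]
Given $S^\circ$, the $\zeta_i$ are independent and centered, with variances at most $1/(\theta\pi_i)$. Let $D:=\diag(z_i\ind_{i\in G}/\sqrt{\pi_i})$ and $M:=D\Sigma D$, and let $M_o$ be the off-diagonal part of $M$. The conditional variance of the error is at most
\begin{equation}\label{eq:three}
C\Bigl(\|D\Sigma z\|_2^2+\sum_i\pi_iM_{ii}^2+\|M_o\|_F^2\Bigr).
\end{equation}
By \eqref{eq:Sigma}, $\|M\|_{op}+\|M_o\|_{op}\le Ct^2$. The first term in \eqref{eq:three} is at most $\|M\|_{op}\,z^\top\Sigma z=O_\P(t^2n)$. By (A3) and \eqref{eq:pilot},
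\[
\Theta:=\sum_{i\in G}\pi_iz_i^2\,\E[a_i^2\mid i\in S]=O_\P(n),
\]
and the second term is at most $Ct^2\Theta$.

For the third term, let $g_i^+:=\chi_ig_i(S\cup\{i\})$ and write, for $i\ne j$,
\[
\Sigma_{ij}=\pi_i\pi_j\{\Cov(g_i^+,g_j^+)+d_{ij}\}.
\]
Up to a negligible term, $d_{ij}=\E[g_i^+g_j^+\mid i,j\in S]-\E[g_i^+g_j^+]$. Deleting $j$ changes $\chi_ig_i$ by at most $|r_{ij}a_j|$. Hence $|d_{ij}|\le C\,\E[|r_{ij}|(a_i^2+a_j^2)\mid i,j\in S]$, and \eqref{eq:ward} and (A3) give $\sum_{i\ne j}\pi_i\pi_jd_{ij}^2=O(n)$. Off the diagonal, $M$ is therefore the sum of a positive semidefinite matrix with trace at most $\Theta$ and a matrix with Frobenius norm at most $Ct\sqrt n$. Taking the Frobenius inner product with $M_o$ gives
\[
\|M_o\|_F^2\le\|M_o\|_{op}\Theta+Ct\sqrt n\,\|M_o\|_F .
\]
So \eqref{eq:three} is $O_\P(t^2n)=o_\P(n^2)$, and the conditional Chebyshev inequality concludes.

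\subsubsection*{Proof of (c)}
Multiplying all $\pi_i$ by $1-\theta$ leaves $\chi_i$, $h_{ij}$ and $b_i$ unchanged. With overwhelming probability, all samples $S^\circ\cup\{i\}$ satisfy \eqref{eq:R} for the pilot design. For $i\notin S^\circ$, the leave-one-out identity then gives $|\chi_ie_i|\le c^{-1/2}|b_i(S^\circ\cup\{i\})|$. Finally,
\[
\E\sum_{i\in U}\pi_i|b_i(S^\circ\cup\{i\})|^q=\frac1{1-\theta}\,\E\sum_{i\in S^\circ}|b_i(S^\circ)|^q=O(n).
\]

\subsection{Proof of Result \ref{res:cj}}\label{pf:cj}

Let $\Gamma(\rho):=\E[ff']/n$. Then $nV_N=\Gamma(1)-\Gamma(0)+o(1)$. At $\rho=1$ we have $T=S$, $\omega_i=1-\pi_i$ and $n\hV_{jk}=\ip{a^2}{b^2}_T$. By \eqref{eq:interp} and Lemma~\ref{lem:avg}(b), $n\hV_{jk}-\dot\Gamma(1)\to0$ in $L^1$. We must therefore estimate
\begin{equation}\label{eq:gap}
\dot\Gamma(1)-\Gamma(1)+\Gamma(0)=\int_0^1\rho\,\ddot\Gamma(\rho)\,d\rho .
\end{equation}
Define $\alpha_\rho:=\overline{aa'}$, $\beta_\rho:=\overline{bb'}$ and $m_\rho:=\overline{ab'}=\overline{ba'}$. By (A3) and the Cauchy--Schwarz inequality, these vectors are admissible, uniformly in $\rho$.

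\textbf{Step 1: differential equations.} We claim that, for each fixed $\rho\in(0,1]$ and each $x\in\{\alpha,\beta,m\}$,
\begin{equation}\label{eq:ode}
\ddot\Gamma(\rho)=2\ip{\alpha_\rho}{W_\rho\beta_\rho}+2\ip{m_\rho}{W_\rho m_\rho}+o(1),\qquad\dot x_\rho=W_\rho x_\rho+o(1),\qquad\dot W_\rho\approx W_\rho^2 .
\end{equation}
By \eqref{eq:del} and \eqref{eq:ward},
\begin{align*}
\Delta_i\Delta_jf&=-r_{ij}(a_ib_j+a_jb_i)+O\bigl(\delta|r_{ij}|(a_i^2+b_i^2+a_j^2+b_j^2)\bigr),\\
\Delta_ka_i&=-r_{ik}a_k+O\bigl(\delta|r_{ik}|(|a_i|+|a_k|)\bigr),\quad\text{and likewise for }b,\\
\Delta_kr_{ij}&=-r_{ik}r_{kj}+O\bigl((|r_{ij}|+|r_{ik}r_{kj}|)(r_{ik}^2+r_{jk}^2)\bigr).
\end{align*}
Insert the first two expansions in \eqref{eq:interp}, applied twice for $\Gamma$ and conditionally on $i\in T$ for $x$. The matrix $(|r_{ij}r'_{ij}|)$ has bounded row sums, so (A3) gives
\[
\ddot\Gamma=2\E\ip{aa'}{\hW(bb')}_T+2\E\ip{ab'}{\hW(ba')}_T+O(\delta),\qquad\dot\alpha_\rho=\overline{\hW(aa')}+O(\delta),
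\]
and similarly for $\beta$ and $m$. In the third expansion, the sum of squares over $i,j,k$ is $O(n)$ for the main term and $O(\delta^2n)$ for the remainder. Adding the terms with $i=j$ costs $\sum_{i,k}r_{ik}^2r_{ik}'^2=O(\delta^2n)$. Hence, uniformly over bounded $\phi$ and $\psi$,
\[
\ip\phi{\dot W_\rho\psi}=\E\ip{\hW\phi}{\hW\psi}_T+O(\delta).
\]
Lemma~\ref{lem:avg}(a) now yields \eqref{eq:ode}.

At $\rho=1$, the same expansions bound $\ddot\Gamma(1)$, $\|\dot\alpha_1\|$, $\|\dot\beta_1\|$ and the row sums of $\dot W_1$. The orthonormal expansion preceding \eqref{eq:interp} shows that, entrywise,
\[
0\le\ddot\Gamma(\rho)\le\ddot\Gamma(1),\qquad|\dot x_\rho|\le\dot\alpha_1+\dot\beta_1,\qquad0\le\dot W_\rho\le\dot W_1 .
\]
The remainders in \eqref{eq:ode} are thus bounded uniformly in $\rho$. By dominated convergence, they remain negligible after integration over $[0,1]$.

\textbf{Step 2: solving the equations.} Let $Z_\rho:=W_\rho-W_0-\rho W_\rho W_0$. Then $Z_0=0$ and
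\[
\dot Z_\rho=W_\rho Z_\rho+(\dot W_\rho-W_\rho^2)(I-\rho W_0).
\]
Likewise, $d_\rho:=x_\rho-(I+\rho W_\rho)x_0$ satisfies $d_0=0$ and $\dot d_\rho=W_\rho d_\rho+o(1)$. Apply Gronwall's lemma to $d_\rho$ and to $Z_\rho\psi$ for bounded $\psi$, and take adjoints. This gives
\begin{equation}\label{eq:sol}
\rho W_\rho W_0\approx W_\rho-W_0\approx\rho W_0W_\rho,\qquad x_1=(I+W_1)x_0+o(1).
\end{equation}
By \eqref{eq:ode} and \eqref{eq:sol}, the derivative of $\rho^2\ip{\alpha_\rho}{W_0\beta_\rho}$ is
\[
2\rho\ip{\alpha_\rho}{W_0\beta_\rho}+\rho^2\ip{\alpha_\rho}{(W_\rho W_0+W_0W_\rho)\beta_\rho}+o(1)=2\rho\ip{\alpha_\rho}{W_\rho\beta_\rho}+o(1).
\]
The same holds for the pair $(m,m)$. Therefore \eqref{eq:gap} gives
\begin{equation}\label{eq:gap2}
\dot\Gamma(1)-nV_N=\ip{\alpha_1}{W_0\beta_1}+\ip{m_1}{W_0m_1}+o(1).
\end{equation}

\textbf{Step 3: recovering $W_0$ from $W_1$.} Let $\ell:=(I+W_1)\ind$, so that $1\le\ell_i\le C_1$ for a constant $C_1$. By \eqref{eq:sol}, $W_0\ell=\ell-\ind+o(1)$. The set where $(W_0\ell)_i>\ell_i-1/2$ thus has $\nu$-measure $o(1)$. Let $\widetilde W$ be $W_0$ with the rows and columns of this set replaced by zero.

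Then $\widetilde W\approx W_0$, the entries of $\widetilde W$ are nonnegative, and $\widetilde W\ell\le s\ell$ with $s:=1-1/(2C_1)$. So the row sums of $\widetilde W^k$ are at most $C_1s^k$. It follows that the self-adjoint operator $\widetilde W$ has its spectrum in $[-s,s]$, and that $\widetilde L:=(I-\widetilde W)^{-1}$ has bounded row sums. By \eqref{eq:sol}, $(I+W_1)(I-\widetilde W)\approx I$, so $W_1\approx\widetilde L-I$. Since $\varphi(x/(1-x))=x$ on $(-1,1)$, we also have $\varphi(\widetilde L-I)=\widetilde W$.

\textbf{Step 4: conclusion.} Take $\rho=1$ and $Y\in\{b^2,ab\}$. By Lemma~\ref{lem:avg}(a) and induction, for every $k\ge1$,
\[
\hW^kY=W_1^k\overline Y+o(1)=(\widetilde L-I)^k\overline Y+o(1).
\]
The spectra of $\hW$ and $\widetilde L-I$ lie in a fixed compact interval. On it, $\varphi$ is a uniform limit of polynomials without constant term. Hence $\varphi(\hW)Y=W_0\overline Y+o(1)$. By Lemma~\ref{lem:avg}(b), the variable
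\[
\ip{a^2}{\varphi(\hW)b^2}_T+\ip{ab}{\varphi(\hW)(ab)}_T
\]
differs from the right side of \eqref{eq:gap2} by $o(1)$ in $L^1$. Since $R=\diag(\omega)^{1/2}\,\hW\diag(\omega)^{-1/2}$, this variable is $n(\hV_{jk}-\hV_{cj})$. The result follows.

\subsection{Proof of Result \ref{res:lim}}\label{pf:lim}

By Lemma~\ref{lem:flow}, Appendix~\ref{pf:cj} applies. By \eqref{eq:interp} and \eqref{eq:del}, $\dot\Gamma(0)=\|m_1\|^2+o(1)$. By \eqref{eq:ode}, the derivative of $\ip{\alpha_\rho}{\beta_\rho}+\|m_\rho\|^2$ is $\ddot\Gamma(\rho)+o(1)$. Hence
\begin{equation}\label{eq:J}
\dot\Gamma(1)=\ip{\alpha_1}{\beta_1}+2\|m_1\|^2-\ip{\alpha_0}{\beta_0}-\|m_0\|^2+o(1).
\end{equation}
Let $\bar a_i:=\E[a_i\mid i\in S]$, $\bar b_i:=\E[b_i\mid i\in S]$ and $\bar r_{ij}:=\E[r_{ij}\mid i,j\in S]$. At $\rho=0$ the two samples are independent, so
\[
\alpha_0=\bar a^2,\qquad\beta_0=\bar b^2,\qquad m_0=\bar a\bar b,\qquad(W_0)_{ij}=\pi_j(1-\pi_j)\bar r_{ij}^2 .
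\]
We use \eqref{eq:means}, established in the proof of Lemma~\ref{lem:flow}. It shows that $\bar a-u$ and $\bar b-v$ tend to zero in $L^2(\nu)$. They are bounded in $L^q(\nu)$, so they also tend to zero in $L^4(\nu)$. Since $\mathsf W_{ij}=\pi_j(1-\pi_j)K_{ij}(0)^2$ for $i\neq j$, \eqref{eq:means} and the Cauchy--Schwarz inequality give $W_0\approx\mathsf W$. Then \eqref{eq:sol} gives $I+W_1\approx L$ and
\[
\alpha_1=Lu^2+o(1),\qquad\beta_1=Lv^2+o(1),\qquad m_1=L(uv)+o(1).
\]
Substitution in \eqref{eq:J} gives the formula for $\hV_{jk}$. Substitution in \eqref{eq:gap2}, with $L\mathsf WL=L^2-L$, gives the formula for $V_N$. Finally, $n\hV_{loo}=n^{-1}\sum_S(1-\pi_i)\chi_i^2b_i^2/(1-h_{ii})$. Replace $h_{ii}$ by $\eta_i$ using Lemma~\ref{lem:flow}, and apply Lemma~\ref{lem:avg}(b).

\subsection{Proof of Corollary \ref{cor}}\label{pf:cor}

With $\kappa:=p/n$, we have $u_i=(1-\kappa)^{-1/2}$ and $u_iv_i=E_i/(1-\pi\kappa)$. The matrix $\mathsf W$ is symmetric, and its row sums converge uniformly to $s:=1-1/\lambda$. So $L\ind=\lambda\ind+o(1)$. By Result~\ref{res:lim}, the quantities $nV_N$, $n\hV_{loo}$ and $n\hV_{jk}$ equal, up to $o_\P(1)$,
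\[
\|uv\|^2=\frac{1-\pi}{(1-\pi\kappa)^2}\,\frac1N\sum_{i\in U}E_i^2
\]
times $D_N$, $\lambda$ and $\lambda^2+2\gamma_2-2$, respectively. Up to $o(1)$, the spectrum of $L$ lies in $[(1+s)^{-1},\lambda]$. Since $\lambda+(1+s)^{-1}\ge2$,
\[
1/4+o(1)\le D_N\le\lambda^2+2\lambda-2+o(1).
\]
Together with Lemma~\ref{lem:flow} and Result~\ref{res:cj}, this proves the displayed ratios and the inequality in (iii). Since $LE=E+L\mathsf WE$, the limits in (i) and (ii) will follow from $\|\mathsf WE\|_2^2=o_\P(N)$.

\textbf{Proof of (i).} Here $E$ is the image of the error vector under $I-P$. Rosenthal's inequality bounds the moments $\E|E_i|^q$. The sum $\sum_UE_i^2$ has mean of exact order $N$ and variance $O(N)$. Finally, $\E\|\mathsf WE\|_2^2\le C\|\mathsf W\|_F^2\le CN\max_{i,j}\mathsf W_{ij}=o(N)$.

\textbf{Proof of (ii).} The matrix $P$ is distributed as $OP_0O^\top$, where $P_0$ is fixed and $O$ is a Haar rotation of $\ind^\perp$ that fixes $\ind$. For sign vectors $\phi$ and $\psi$, the function $F:=\sum_{i\ne j}\phi_i\psi_jP_{ij}^2$ is $4\sqrt{p+1}$-Lipschitz in $O$ for the Frobenius norm. A $1$-Lipschitz function on $SO(N-1)$ deviates from its mean by more than $t$ with probability at most $2e^{-Nt^2/C}$ \citep[Theorem 5.17]{meckes2019}. A union bound over the $4^N$ pairs of sign vectors gives $\max_{\phi,\psi}|F-\E F|=O_\P(\sqrt{p+1})=o_\P(n)$.

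By exchangeability, $\E P_{ij}^2$ is the same for all $i\ne j$, and it is $O((p+1)/N^2)$. So $\mathsf W\approx c_N\ind\ind^\top/N$ in probability, for a bounded sequence $c_N$. Since $E$ is admissible and orthogonal to $\ind$, we obtain $\|\mathsf WE\|_2^2=o_\P(N)$, uniformly in $E$.

\textbf{Proof of (iii).} Take $N$ and $p$ even, and divide $U$ into two halves. By Lemma~\ref{lem:random}, each half carries $p/2$ covariates that are balanced within it, with hat matrices $P_1$ and $P_2$. Center each covariate in its half, set it to zero in the other half, and use one common intercept. Let $y_i=1$ on the first half and $y_i=-1$ on the second. Then
\[
P=\diag(P_1,P_2)-yy^\top/N .
\]
So the covariates are balanced, with a smaller $\epsilon$, and $E=y$. The entries of $\mathsf W$ joining the two halves contribute $O(1/n)$ to each row sum. Hence $\mathsf Wy=sy+o(1)$ and $\gamma_k\to\lambda^k$.

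\section{Proof of lemmas}

\subsection{Proof of Lemma \ref{lem:flow}}\label{pf:flow}

We pass from $U$ to $S$ by deleting units in continuous time. The regression weights are adjusted along the way, so that the hat matrix is close to a martingale after rescaling. The idea is related to the method of random characteristics \citep{vsw2019}.

\textbf{Step 1: the process.} Let $\zeta_k$ be independent and uniform on $(0,1)$. For $s\in[0,1]$, let $S_s:=\{k:s\zeta_k<\pi_k\}$ and $\tau_k:=\max(\pi_k,s)$. Then $S_0=U$, and we take $S=S_1$. Call $k\in S_s$ \emph{active} if $s>\pi_k$. Active units are deleted independently at rate $1/s$. The conditional probability that $k\in S$, given the past, is $\tau_k\ind_{k\in S_s}$. Put
\[
d_k:=\tau_k\sqrt{1-\eta_k},\qquad\Lambda_k:=\tau_k(1-\tau_k\eta_k),\qquad\sigma_k:=\Lambda_k/d_k^2 .
\]
Let $Z$ have rows $\bx_k^\top/\sqrt{\pi_k}$ for $k\in S_s$. Let $H_s$ be the projection on the column space of $\diag(\sigma)^{-1/2}Z$, and define
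\[
K:=\diag(\Lambda)^{-1/2}\{H_s-\diag(\tau\eta)\}\diag(\Lambda)^{-1/2},\qquad B:=\begin{pmatrix}\diag(\sigma)&Z\\Z^\top&0\end{pmatrix}.
\]
The upper left block of $B^{-1}$ is $\diag(d)\{\diag(1/\tau)-K\}\diag(d)$. Define $\mathsf a$ and $\mathsf b$ by letting $d\,\mathsf a$ and $d\,\mathsf b$ be the upper blocks of $B^{-1}(0,\sqrt{\bar\pi}\,\bt)$ and $B^{-1}(\chi y,0)$.

At $s=0$ we have $H_s=P$, $\mathsf a=u$ and $\mathsf b=v$. At $s=1$ we have $H_s=H$, $\mathsf a_i=\chi_ig_i/\sqrt{1-\eta_i}$ and $\mathsf b_i=\chi_i\widehat\epsilon_i/\sqrt{1-\eta_i}$.

Let $\delta:=n^{-1/4-\epsilon/2}$. Stop the process at the first time $\varsigma$ at which $\max_{i,j}|K_{ij}|\ge\delta$ or $\sum_{S_s}\tau_k\ge2n$. The latter sum is a martingale ending at $|S|$. By Doob's inequality, it reaches $2n$ with probability at most $4^{-n}\E2^{|S|}\le(e/4)^n$.

Sums below run over $S_s$, with $s<\varsigma$. Since $H_s$ is a projection and $(H_s)_{ii}\le2\tau_i$,
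\begin{equation}\label{eq:wardK}
\sum_k\tau_kK_{ik}^2\le C,\qquad\sum_i\tau_i\Bigl|\sum_k\tau_kK_{ik}\xi_k\Bigr|^l\le C_l\Bigl(\sum_k\tau_k\xi_k^2\Bigr)^{l/2}\quad(l\ge2).
\end{equation}
For $l=2$, the second inequality is an operator norm bound. For $l>2$, it follows by also bounding each inner sum with the first inequality.

\textbf{Step 2: the dynamics.} For active $k$, $\dot\sigma_k=-d_k^{-2}$ and $\dot d_k=d_k/s$. Let $J$ be the diagonal indicator of the active units. Differentiating $B^{-1}$ gives, between deletions,
\[
\dot K=-KJK,\qquad\dot{\mathsf a}=-KJ\mathsf a,\qquad\dot{\mathsf b}=-KJ\mathsf b .
\]
Let $X_i$ stand for one of $K_{ij}$, $\mathsf a_i$, $\mathsf b_i$, and let $\mathcal I$ be its set of indices. Deleting $k\notin\mathcal I$ replaces $B^{-1}$ by a Schur complement, and so increases $X_i$ by $sK_{ik}X_k/(1-sK_{kk})$. The matrix $B$ stays invertible because $sK_{kk}\ne1$.

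Set $\vartheta_k:=J_{kk}K_{kk}/(1-sK_{kk})$. For $k\in\mathcal I$, we have $|K_{ik}X_k|\le\delta|X_i|$. So, while its indices survive, $X_i$ has drift
\begin{equation}\label{eq:drift}
\mathcal D X_i+O(\delta|X_i|),\qquad\mathcal DX_i:=\sum_k\tau_kK_{ik}\vartheta_kX_k .
\end{equation}
For $l\ge2$, the first-order Taylor remainder of $|x+h|^l$ is at most $C_l(|x|^{l-2}h^2+|h|^l)$. Apply Young's inequality, and Jensen's inequality with the weights $\tau_kK_{ik}^2$. The drift of $|X_i|^l$ is then at most
\begin{equation}\label{eq:gen}
C_l\Bigl(|X_i|^l+|\mathcal DX_i|^l+\sum_{k\notin\mathcal I}\tau_kK_{ik}^2|X_k|^l\Bigr).
\end{equation}
In a sum weighted by $\prod_{i\in\mathcal I}\tau_i$, the growth of the weights exactly compensates the deletion of the indices. Only \eqref{eq:gen} therefore contributes to the drift of such a sum.

\textbf{Step 3: the hat matrix.} For even $l\ge2$, let
\[
\Phi:=\sum_i\tau_iK_{ii}^l+\sum_{i\ne j}\tau_i\tau_jK_{ij}^{l+2}.
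\]
By \eqref{eq:wardK}, the first and third terms of \eqref{eq:gen} contribute at most $C_l\Phi$ to its drift. For the second term, \eqref{eq:wardK} and Jensen's inequality give
\[
|\mathcal DK_{ii}|^l+\sum_j\tau_j|\mathcal DK_{ij}|^{l+2}\le C_l\sum_k\tau_kK_{ik}^2\vartheta_k^l .
\]
Summing with weights $\tau_i$ again gives at most $C_l\Phi$. Dynkin's formula, Gronwall's lemma and (C1) yield
\[
\E\Phi(1\wedge\varsigma)\le C_l\Phi(0)\le C_l\,n^{1-l(1/4+\epsilon)} .
\]
If an entry of $K$ reaches $\delta$ in absolute value, then $\Phi\ge n^{-2C_0}\delta^{l+2}$. This has probability at most $C_ln^{2+2C_0-l\epsilon/2}$. Since $l$ is arbitrary, $\varsigma>1$ with overwhelming probability. This proves (A2), (A4) and the statement on the leverages. On $\{\varsigma>1\}\cap\cR$, we also obtain, at $s=1$,
\begin{equation}\label{eq:end}
a_i=\mathsf a_i(1+O(\delta)),\qquad b_i=\mathsf b_i(1+O(\delta)),\qquad r_{ij}=K_{ij}(1+O(\delta))\quad(i\ne j).
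\end{equation}

\textbf{Step 4: moments.} By H\"older's inequality, we may decrease $q>4$ so that $\delta^qn^{q/2-1}\le1$. Let $\Psi:=\sum_i\tau_i|\mathsf b_i|^q$. By \eqref{eq:wardK},
\[
\sum_i\tau_i|\mathcal D\mathsf b_i|^q\le C\delta^q\Bigl(\sum_k\tau_k\mathsf b_k^2\Bigr)^{q/2}\le C\delta^qn^{q/2-1}\Psi\le C\Psi .
\]
So the drift of $\Psi$ is at most $C\Psi$, and $\E\Psi(s\wedge\varsigma)\le Cn$ for all $s$. The same holds for $\mathsf a$. By (C2), the $E_i$ are bounded by a power of $n$, and hence so are $a_i$ and $b_i$ on $\cR$. With \eqref{eq:end}, this proves (A3).

\textbf{Step 5: conditional means.} Given $i\in S$, unit $i$ is never deleted and the other units evolve as before. By \eqref{eq:drift}, Jensen's inequality and \eqref{eq:wardK},
\[
\sum_{i\in U}\pi_i\bigl(\E[\mathsf b_i(1\wedge\varsigma)\mid i\in S]-v_i\bigr)^2\le C\int_0^1\E\Bigl[\ind_{s<\varsigma}\sum_i\tau_i\{(\mathcal D\mathsf b_i)^2+\delta^2\mathsf b_i^2\}\Bigr]ds\le C\delta^2n .
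\]
The same argument applies to $\mathsf a$. It also applies to $K_{ij}$ given $i,j\in S$, because $\sum_{i,j}\tau_i\tau_j(\mathcal DK_{ij})^2\le C\delta^2n$. The event $\{\varsigma\le1\}\cup\cR^c$ contributes negligibly, by Step 4, H\"older's inequality and the bound $|K_{ij}(1\wedge\varsigma)|\le2\delta$. With \eqref{eq:end}, and in the notation of Appendix~\ref{pf:lim},
\begin{equation}\label{eq:means}
\sum_{i\in U}\pi_i\{(\bar a_i-u_i)^2+(\bar b_i-v_i)^2\}+\sum_{i\ne j\in U}\pi_i\pi_j\{\bar r_{ij}-K_{ij}(0)\}^2\le C\delta^2n .
\end{equation}

\subsection{Proof of Lemma \ref{lem:random}}\label{pf:random}

We use two published bounds. An $N\times p$ matrix with entries as in the lemma has smallest singular value at most $t(\sqrt N-\sqrt{p-1})$ with probability at most $(Ct)^{N-p+1}+e^{-N/C}$ \citep[Theorem 1.1]{rv2009}. If $\xi$ has independent centered uniformly sub-Gaussian entries, then for $t\ge1$, $|\xi^\top M\xi-\E\xi^\top M\xi|>t\|M\|_F$ with probability at most $2e^{-t/C}$ \citep[Theorem 1.1]{rv2013}.

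Choose $x_0$ so that $\eta_i:=x_0s_i^2/(\pi_i+x_0s_i^2)$ satisfies $\sum_U\pi_i\eta_i=p$. Since $\limsup p/n<1$, we have $x_0=O(\bar\pi)$, and the $\eta_i$ stay away from one. With $F_i(x):=w_is_i^2x/(1+w_is_i^2x)$, we have $F_i(x_0)=\pi_i\eta_i$.

\textbf{Without the intercept.} Let $X$ have rows $\sqrt{w_i}s_i\bm\xi_i^\top$, Gram matrix $G$ and hat matrix $\widetilde P$. Let $G_i$ and $G_{ij}$ be the Gram matrices without the indicated rows, and put $e_N:=\sqrt n\log N/N$. With probability tending to one, all these Gram matrices have smallest eigenvalue at least $N/C$, and for all $i\ne j$,
\[
|\bm\xi_i^\top G_i^{-1}\bm\xi_i-\tr G_i^{-1}|+|\bm\xi_i^\top G_{ij}^{-1}\bm\xi_j|\le Ce_N .
\]
By interlacing, $\tr G_i^{-1}=\tr G^{-1}+O(1/N)$. The Sherman--Morrison formula then gives $\widetilde P_{ij}=O(e_N)$ and $\widetilde P_{ii}=F_i(\tr G^{-1})+O(e_N)$. The numbers $\widetilde P_{ii}$ and $F_i(x_0)$ both sum to $p$, and $F_i'$ is bounded above and below on bounded sets. So $\tr G^{-1}=x_0+O(e_N)$ and $\widetilde P_{ii}=\pi_i\eta_i+O(e_N)$.

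Let $M:=I-\widetilde P$, and let $\psi$ be deterministic with $\sum|\psi_i|^q=O(N)$. The leave-one-out identity gives $|(M\psi)_i|\le|\psi_i|+C|\bm\xi_i^\top\bbeta_i|$. Here $\bbeta_i$ is the least squares fit of $\psi$ without row $i$. It is independent of $\bm\xi_i$, and has bounded norm when $G_i\succeq(N/C)I$. Hence $\sum|(M\psi)_i|^q=O_\P(N)$. If $\psi$ is bounded, then also $\max_i|(M\psi)_i|=O_\P(\log N)$.

\textbf{Adding the intercept.} With $z:=(\sqrt{w_i})_{i\in U}$, we have $P=\widetilde P+Mzz^\top M/\|Mz\|_2^2$. Let $M_k$ project orthogonally to the first $k$ columns of $X$, and let $z_k:=M_kz/\|M_kz\|_2$. Then
\[
\|M_{k+1}z\|_2^2=\|M_kz\|_2^2\Bigl(1-\frac{(z_k^\top X_{k+1})^2}{\|M_kX_{k+1}\|_2^2}\Bigr).
\]
With probability tending to one, all denominators exceed $N/C$ and all numerators are at most $\log^2N$. The sum of the numerators has mean $O(N)$. So $N/\|Mz\|_2^2=O_\P(1)$.

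It follows that $\max_{i,j}|P_{ij}-\widetilde P_{ij}|=O_\P(\log^2N/N)$. Since $e_N=\bar\pi n^{-1/2}\log N$, this proves the bound on $P$ in (C1). Moreover, $(I-P)\psi=M\psi+O_\P(1)Mz$, so $\sum|\{(I-P)\psi\}_i|^q=O_\P(N)$. The moment bounds on $u$ and $v$ follow from the identities $\sqrt{w_i}\,\bt^\top\bA_w^{-1}\bx_i=(Pw^{-1/2})_i$ and $\sqrt{w_i}E_i=\{(I-P)(\sqrt w\phi)\}_i$.

\section{Auxiliary lemma}

\begin{lemma}\label{lem:avg}
Assume (A1)--(A4) and fix $\rho\in(0,1]$. Let each of $X$ and $Y$ be an admissible vector or one of the fields $aa'$, $bb'$, $ab'$, $ba'$. Then
\begin{enumerate}[label=(\alph*)]
\item $\|\hW Y-W_\rho\overline Y\|\to0$;
\item $\E\bigl|\ip XY_T-\E\ip XY_T\bigr|\to0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\xi_j:=(a_j,b_j,a_j',b_j')$, $Z_j:=1+\|\xi_j\|_2^2$ and $t_{ij}:=|r_{ij}|+|r'_{ij}|$. Sums over $k$ run over $S\cup S'$, and $\E\sum_kZ_k^{q/2}=O(n)$ by (A3).

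Call a field \emph{simple} if $Y_j=\phi_jF(\xi_j)$, where $\phi$ is deterministic with $\|\phi\|_\infty\le1$, and $F$ is a fixed function that is bounded together with its first two derivatives. Since $q>4$, smooth truncation approximates $X$ and $Y$ in $\|\cdot\|$ by simple fields, uniformly in $N$. The operators $\hW$ and $W_\rho$ are bounded, and a product of simple fields is simple. It therefore suffices to treat simple $Y$, and $X=\ind$.

By \eqref{eq:del} and Taylor's formula, for $j\in T\setminus\{k\}$,
\begin{equation}\label{eq:Ytaylor}
Y_j^{(k)}-Y_j=\phi_j\nabla F(\xi_j)\cdot(r_{jk}a_k,r_{jk}b_k,r'_{jk}a'_k,r'_{jk}b'_k)+O\bigl(t_{jk}^2(Z_j+Z_k)\bigr).
\end{equation}
Denote the linear term by $U_{jk}$.

\textbf{Proof of (b).} Deleting $k$ removes at most one bounded term from $n\ip\ind Y_T$, and changes the others according to \eqref{eq:Ytaylor}. The linear terms add up to four expressions such as $a_k(r\psi)_k$, where the random vector $\psi$ is bounded and does not depend on $k$. By \eqref{eq:ward}, the sum of their squares over $k$ is at most $Cn\max_kZ_k$, whose mean is $O(n^{3/2})$. The remainders contribute at most $C\sum_kZ_k^2$. The Efron--Stein inequality gives $\V\ip\ind Y_T=O(n^{-1/2})$.

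\textbf{Proof of (a).} Write $\hW_{ij}=\omega_jr_{ij}r'_{ij}$. This matrix has bounded absolute row and column sums, and $\|\hW\|_F^2\le C\delta^2n$. For distinct $i,j,k$ with $i,j\in T$, \eqref{eq:del} and \eqref{eq:Ytaylor} give
\[
\hW_{ij}^{(k)}Y_j^{(k)}-\hW_{ij}Y_j=\omega_j(r_{ik}r_{kj}r'_{ij}+r'_{ik}r'_{kj}r_{ij})Y_j+\hW_{ij}U_{jk}+O\bigl(\varepsilon_{ijk}(Z_j+Z_k)\bigr),
\]
where $\varepsilon_{ijk}:=t_{ij}^2t_{jk}^2+t_{jk}^2t_{ki}^2+t_{ki}^2t_{ij}^2$. We sum over $j$, square, and sum over $i$ and $k$. Below, $D$ is a bounded diagonal matrix that does not depend on $i$ or $k$. There are four contributions.
\begin{itemize}
\item The removal of the term $j=k$ contributes at most $C\|\hW\|_F^2\le C\delta^2n$.
\item The first term gives expressions such as $r_{ik}(r'Dr)_{ik}$. They contribute at most $C\delta^2\|r'Dr\|_F^2\le C\delta^2n$.
\item The second term gives expressions such as $(\hW Dr)_{ik}a_k$. The matrix $\hW Dr$ has bounded column norms and squared Frobenius norm at most $C\delta^2n$. By the Cauchy--Schwarz inequality, the contribution is at most $C\delta(n\sum_kZ_k^2)^{1/2}$.
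\item The sum of $\varepsilon_{ijk}$ over one index is at most $C\delta^2$, and its sum over two indices is at most $C$. By the Cauchy--Schwarz inequality, the remainder contributes at most $C\delta^2\sum_kZ_k^2$.
\end{itemize}
Apply the Efron--Stein inequality to $(\hW Y)_i$ given $i\in T$, and sum with weights $\nu_i$. This gives
\begin{equation}\label{eq:conc}
\|\hW Y-\overline{\hW Y}\|^2\le C\delta,
\end{equation}
uniformly in $\phi$. It remains to identify the mean. The vector $\psi:=\overline{\hW Y}-W_\rho\overline Y$ is deterministic and bounded. By self-adjointness, and \eqref{eq:conc} applied to $\psi$,
\[
\|\psi\|^2=\E\ip{\hW\psi-W_\rho\psi}Y_T\le C\sqrt\delta .\qedhere
\]
\end{proof}

\end{document}
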